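# Convergence of the Nelder-Mead Algorithm in Two Dimensions for Expansion Coefficients That Are Large or Close to 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strictly convex functions of two variables with bounded level sets, the Nelder-Mead triangles are known to have diameters tending to zero. Convergence to the minimizer has been proved, assuming a positive definite Hessian, when expansion steps are removed from the algorithm. We prove convergence with the expansion steps in place. The reflection and contraction coefficients have their standard values 1 and 1/2, and the expansion coefficient must be either sufficiently close to 1 or sufficiently large. The two thresholds are absolute constants, which we do not compute. The result covers every nondegenerate initial triangle and every $C^2$ function with positive definite Hessian and bounded level sets, including $x^2+y^2$. For the standard expansion coefficient 2 we prove only that failure requires a positive proportion of expansions. We also show that the algorithm can fail on $x^2+y^2$ if the contraction coefficient is at most 1/20.

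## 1. Introduction

The Nelder-Mead algorithm [7] minimizes a function by comparing its values at the vertices of a simplex and moving the worst vertex. It has been in heavy use for sixty years, but little is known about its convergence, even in the plane.

Lagarias, Reeds, Wright and Wright [5] studied strictly convex functions with bounded level sets. In dimension 2, with the standard coefficients, they proved that the vertex values have a common limit and that the diameters tend to zero. They asked whether there is any function of two variables on which the algorithm always converges to a minimizer, and proposed $x^2+y^2$ as the first case. Strict convexity alone is not enough, by the examples of McKinnon [6].

The closest earlier result is due to Lagarias, Poonen and Wright [4]. They proved convergence to the minimizer for $C^2$ functions with positive definite Hessian and bounded level sets, but for the *restricted* algorithm, which never expands. Other results change the algorithm by adding descent tests or geometric safeguards [3, 8]. Galántai [1] gives conditions on infinite matrix products under which the simplices converge, though not necessarily to a minimizer.

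Let $\mathcal F$ be the class of strictly convex functions $f:\mathbb R^2\to\mathbb R$ that have bounded level sets and are $C^2$ with positive definite Hessian, except possibly at the minimizer. The reflection coefficient is 1 throughout. We write $\chi$ and $\gamma$ for the expansion and contraction coefficients. We prove the following.

1. There are absolute constants $1<\chi_1<\chi_2$ with this property: if $\gamma=\frac12$ and $\chi\in(1,\chi_1]\cup[\chi_2,\infty)$, the algorithm converges to the minimizer of every $f\in\mathcal F$ from every nondegenerate triangle (Theorem 5.1).

2. For $\gamma=\frac12$, any $\chi>1$ and any $f\in\mathcal F$, a run can fail only if the ratio of expansions to contractions is eventually bounded away from zero (Theorem 5.2).

3. For $0<\gamma\le\frac1{20}$ and any $\chi>1$, the algorithm can converge to a nonminimizer of $x^2+y^2$ (Proposition 5.1).

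Result 1 answers the question of [5] for the stated coefficients. **It does not settle the standard case $\chi=2$.** Our thresholds come from compactness arguments, and we do not claim that either range contains 2.

We take three ideas from [4]: the local model $y+x^2$, the *flatness* (area)/(width)$^3$, and the principle that repeated contractions increase the flatness. These do not suffice when expansions are present, since expansions can decrease the flatness again. Our main new estimate is that, between expansions, the *square* of the width decays faster than the area. This pays for expansions when $\chi$ is large. For $\chi$ near 1 we also need a potential function for expansions and a barrier that keeps the flatness from falling.

Section 2 states the algorithm, and Section 3 collects general properties. Section 4 analyzes contractions and Section 5 proves the main results. Section 6 lists what remains open.

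## 2. The Nelder-Mead Algorithm

### 2.1. Statement of the algorithm

Label the vertices of the current nondegenerate triangle $\mathbf x_1,\mathbf x_2,\mathbf x_3$ so that their values satisfy $f_1\le f_2\le f_3$. Ties may be broken in any way. Put
$$\bar{\mathbf x}=\tfrac12(\mathbf x_1+\mathbf x_2),\qquad \mathbf a=\tfrac12(\mathbf x_1-\mathbf x_2),\qquad \mathbf b=\bar{\mathbf x}-\mathbf x_3,\qquad \mathbf z(\tau)=\bar{\mathbf x}+\tau\mathbf b,$$
and let $f_r=f(\mathbf z(1))$. One iteration replaces $\mathbf x_3$ by $\mathbf z(\tau)$, where $\tau$ is chosen as follows.

- **Expansion:** $\tau=\chi$ if $f(\mathbf z(\chi))<f_r<f_1$.
- **Reflection:** $\tau=1$ in every other case with $f_r<f_2$.
- **Outside contraction:** $\tau=\gamma$ if $f_2\le f_r<f_3$.
- **Inside contraction:** $\tau=-\gamma$ if $f_r\ge f_3$.

The general algorithm also has a shrink step, which never occurs for strictly convex $f$ [5, Lemma 3.5]. Each iteration strictly lowers the sum of the vertex values and multiplies the area $A$ by $|\tau|$. After a reflection or expansion, the new vertex is not the worst one.

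Except in Section 5.3, we assume $f\in\mathcal F$ and $\gamma=\frac12$.

### 2.2. Notation

A *string* is a finite sequence of consecutive iterations. If a string has no contractions, its *gain* is the logarithm of the factor by which it multiplies the area. Thus the gain is $\log\chi$ times the number of expansions. A *link* is the string, possibly empty, between two successive contractions.

For any positive semidefinite quadratic form $|\cdot|^2$, half the sum of the squared edge lengths is
$$Q=3|\mathbf a|^2+|\mathbf b|^2 .$$
A step changes it to
$$Q'=Q+(\tau^2-1)|\mathbf b|^2. \tag{2.1}$$
Hence a string without contractions, of gain at most $L$, multiplies $Q$ by a factor in $[1,e^{2L}]$.

We also apply this to the square of a linear functional. If the functional has spread $w$ over the vertices, then $\frac34w^2\le Q\le w^2$. So such a string multiplies the spread of any linear functional by a factor in $[\frac12,2e^L]$.

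## 3. Properties of the Algorithm

### 3.1. General results

The first lemma is Theorem 5.2 of [5] when $\chi=2$. The short proof for all $\chi$ uses the fact that non-reflection steps give a definite descent, as in Gao and Han [2].

**Lemma 3.1. (Collapse of the triangles.)** *The diameters tend to zero.*

*Proof.* Reflections keep the vertices in a fixed lattice and in a bounded level set, and no triangle can recur. So there cannot be infinitely many consecutive reflections. Reflections also preserve the diameter. If the lemma is false, there is therefore a subsequence of non-reflection steps, all of one type $\tau$, whose triangles converge to a limit of positive diameter.

The sum of the vertex values converges, so $f(\mathbf z(\tau))=f_3$ in the limit. Strict convexity gives $\bar{\mathbf x}\ne\mathbf x_3$ and $f(\bar{\mathbf x})\le f_3$. A contraction point lies strictly between $\bar{\mathbf x}$ and a point of value at most $f_3$, so its value is less than $f_3$. For an expansion, strict convexity gives $f(\mathbf z(\chi))\le f_r<f(\bar{\mathbf x})\le f_3$. Both cases are contradictory. ∎

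It follows that the vertex values have a common limit $f^*$. There are infinitely many contractions, since no other step reduces the area. If $f^*=\min f$, all vertices converge to the minimizer. Otherwise we say that the run *fails*.

### 3.2. Results for failing runs

In a failing run the triangles approach the strictly convex curve $\{f=f^*\}$. Near this curve the gradient is bounded away from zero, and the Hessian is uniformly continuous and uniformly positive definite.

A statement holds for *late* iterations if it holds from some iteration on. That iteration may depend on the run, as may the rate in an $o(\cdot)$ term. The constants $c,C,K$ and those in $O(\cdot)$ are absolute unless we say otherwise. A constant $C_f$ may depend on the run.

For a triangle with centroid $\mathbf c$, measure lengths by $|\mathbf v|^2=\frac12\mathbf v^T\nabla^2f(\mathbf c)\mathbf v$. Let $W$ be its diameter in this norm, and define $Q$ with the same norm. Then $\frac34W^2\le Q\le\frac32W^2$. Put
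$$h=f_3-f_1,\qquad H=h+W^2,\qquad \bar f=\tfrac12(f_1+f_2),$$
$$P=|\mathbf b|^2-|\mathbf a|^2,\qquad u=f_3-\bar f-P .$$
Note that $|P|\le W^2$ and $4|\mathbf b|^2=Q+3P$. Taylor's formula gives, for $-1\le\tau\le\chi$,
$$f(\mathbf z(\tau))=\bar f-|\mathbf a|^2-\tau u+\tau^2|\mathbf b|^2+o(W^2). \tag{3.1}$$
In particular,
$$f_3-f_r=2u+o(W^2),\qquad f_2-f_r=h-2P+o(W^2). \tag{3.2}$$
Thus $h\le3W^2$ just before a late contraction. By (2.1) and (3.1), $h=O(W^2)$ just after it.

Use coordinates in which $|\cdot|$ is Euclidean. Let $G$ be the length of $\nabla f(\mathbf c)$, and let $T$ be the altitude on the longest edge. Define the *flatness* by
$$\Gamma=\frac{GT}{W^2}=\kappa(\mathbf c)\frac{A}{W^3},$$
where $\kappa$ is continuous and positive near the limiting curve. The triangle has width at least $T$ in every direction. Hence, for late iterations,
$$GT\le h+2W^2,\qquad A\le C_fWH. \tag{3.3}$$
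In particular $\Gamma\le5$ before a late contraction.

**Lemma 3.2. (Strings of bounded gain.)** *Fix $L\ge0$. In a failing run, consider strings without contractions that have gain at most $L$. Let the subscript 0 refer to the first triangle of the string.*

1. *The centroid moves by $o(1)$, uniformly over such strings, as the starting iteration tends to infinity.*
2. *Throughout a late string, $W\ge cW_0$ and $H\le C(L)H_0$.*
3. *Up to order and sign, the edge vectors change by $O((e^L-1)W_0)$.*

*Proof.* (1) In this part, constants may depend on $f$, $L$ and $r$. Suppose that arbitrarily late strings move the centroid farther than $r>0$. Let $\boldsymbol\ell$ be the longest edge of the first triangle. We may assume that its direction converges to $\mathbf e$.

The limiting curve has only two points where $\nabla f\cdot\mathbf e=0$. The centroid travels a distance at least $r/2$ outside the discs of radius $r/10$ about them. This takes at least $c/\|\boldsymbol\ell\|$ steps. At each of these steps $|\nabla f\cdot\boldsymbol\ell|\ge c\|\boldsymbol\ell\|$, so $h\ge c\|\boldsymbol\ell\|$ by Section 2.2.

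By (3.2), each such step lowers the sum of the vertex values by at least $h-3W^2\ge c\|\boldsymbol\ell\|$. Each string therefore lowers that sum by a fixed amount. This is impossible, since the sum converges.

(2) The bound on $W$ follows from (1) and (2.1). For the bound on $H$, let constants depend on $L$. Choose coordinates $(\xi,\eta)$ in which the first Hessian is $2I$ and the first longest edge is parallel to the $\xi$-axis. By (1), throughout the string the Hessian is $2I+o(1)$ and the gradient has length at most $2G_0$.

The spread $w$ of $\xi$ stays in $[W_0/2,CW_0]$, and the spread of $\eta$ is at most $CT_0$. Let $v=\partial f/\partial\xi$ at the current centroid. By (3.3), the vertex values have the form
$$\text{constant}+v\xi+O(H_0).$$
So it suffices to prove $|v|W_0\le CH_0$. This holds initially, and each step changes $v$ by at most $CW_0$.

Suppose that $vW_0\ge C'H_0$ with $C'$ large. Then the $\xi$-coordinate of the worst vertex is within $w/8$ of the largest one, so $\xi(\mathbf b)\le-3w/8$. The centroid moves by $(1+\tau)\mathbf b/3$, and $v$ changes by
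$$\tfrac23(1+\tau)\,\xi(\mathbf b)+o(W_0)<0 .$$
In the same way, $v$ increases when $vW_0\le-C'H_0$. This proves the bound.

(3) A reflection preserves the edges up to order and sign. An expansion is a reflection followed by a displacement $(\chi-1)\mathbf b$ of one vertex. After $i$ expansions, $|\mathbf b|\le\chi^i\sqrt{Q_0}$ in the initial norm. Summing over $i$ gives the claim. ∎

## 4. Contractions in Dimension 2

This section proves that the squared width decays faster than the area.

**Theorem 4.1. (Decay of the width.)** *There are absolute constants $\delta>0$, $\theta>1$ and $K$ with the following property. In a failing run, consider a late string that begins and ends with a contraction and contains $m$ contractions in all. If each of its links has gain at most $\delta$, the string multiplies $W^2$ by at most $K2^{-\theta m}$.*

We first pass to a limiting model, and then prove three lemmas about it.

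### 4.1. The limiting model

A *model triangle* consists of three points $(x,y)$, possibly collinear, with values $y+x^2$. Its width $W>0$ is the spread of $x$. Formulas (3.1) and (3.2) hold without error terms when $|\mathbf v|$ means the absolute value of the $x$-component.

Ordering by $x$ gives two *outer* vertices and one *middle* vertex. The *gap* of an outer vertex is its $x$-distance from the middle vertex, divided by $W$. The two gaps sum to 1. The flatness $\Gamma$ is the vertical distance from the middle vertex to the chord joining the outer ones, divided by $W^2$.

Take any sequence of failing runs, in which $f$ and $\chi$ may vary. From the $\nu$th run choose a triangle so late that all the $o(1)$ terms in use are below $1/\nu$. Suppose that $h/W^2$ is bounded along this sequence. Put the origin at $\mathbf c$, let $x$ be the coordinate along the longest edge divided by $W$, and let $y(\mathbf p)=\nabla f(\mathbf c)\cdot(\mathbf p-\mathbf c)/W^2$. By (3.3), $T/W=o(1)$. Hence
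$$\frac{f(\mathbf p)-f(\mathbf c)}{W^2}=y+x^2+o(1)$$
at bounded affine combinations of the vertices.

A subsequence therefore converges to a model triangle. The gradient becomes perpendicular to the longest edge, so $\Gamma$ converges to the model flatness. The comparisons made by the algorithm survive as non-strict inequalities. We call this procedure *passing to the limit*.

Now apply it to strings of $n$ contractions whose links have gains tending to zero. By Lemma 3.2, the limit is a *chain of length $n$*. This means a sequence of $n$ model contractions with two properties:

- Each contraction starts from a triangle with the same width, flatness and pair of gaps as the triangle produced by the preceding contraction.
- If the produced triangle has $h<2P$ for every choice of worst vertex, the next contraction starts from that very triangle.

The second property holds because, by (3.2), the link is then empty.

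Consider one model contraction with $W=1$. The inequalities $f_r\ge f_2$ and $f_3\ge f_2$ together say that
$$|u|+\tfrac12(f_2-f_1)\le P. \tag{4.1}$$
An inside contraction has $u\le0$, and an outside contraction has $u\ge0$. Since $P\ge0$, the worst vertex may be taken to be outer. Call its gap $t$ the *gap of the contraction*. Then
$$|\mathbf a|=\frac{1-t}2,\qquad |\mathbf b|=\frac{1+t}2,\qquad P=t.$$
Let $2d$ be the value at the middle vertex minus the value at the other retained vertex. Then $\Gamma=|(1+t)d-(1-t)u|$, so (4.1) gives
$$\Gamma\le t(1+t). \tag{4.2}$$

The new vertex is at $x$-distance $(1+t)/4$ from $\bar{\mathbf x}$. This gives:

| Gap | New width $r$ | One of the new gaps |
|---|---|---|
| $t\ge\frac13$ | $(3-t)/4$ | $(3t-1)/(3-t)$ |
| $t<\frac13$ | $1-t$ | $N(t)=(1-3t)/(4-4t)$ |

In both cases $\Gamma$ is multiplied by $1/(2r^3)$. We call the contraction *weak* if $t<\frac13$.

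After a weak contraction, rescale to width 1, reverse $x$ if necessary, and subtract a constant from the values. By (3.1) and (4.1), the vertices then have
$$x=0,\ N,\ 1\qquad\text{and values}\qquad D,\ -N(1-N)-s,\ -D,$$
where $0<N\le\frac14$, $s\ge0$, and
$$|D|+2s\le\tfrac34-4N(1-N),\qquad \Gamma=|s+(1-2N)D|. \tag{4.3}$$
If the contraction was inside, $D$ has the sign of $d$. The next contraction is either weak with gap $N$, or has gap $1-N$.

**Lemma 4.1. (Successive weak contractions.)** *Consider a chain just after a weak contraction.*

1. *If $D<0$, the next contraction is not weak.*
2. *If the next two contractions are both weak, then $\Gamma\ge\frac13N(1+N)(1-2N)$.*

*Proof.* If the vertex at 1 is worst, (4.3) gives
$$h=|D|+\max\{|D|,\,N(1-N)+s\}<2(1-N)=2P.$$
When $D<0$ it is the only worst vertex, which proves (1).

Now suppose that $D\ge0$ and $3D+s<N(1+N)$. Then $D<N(1-N)$. With the vertex at 0 as worst, we have
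$$h=D+N(1-N)+s<2N=2P,$$
$$u=\tfrac12\big(3D+s-N(1+N)\big)<0,\qquad d=\tfrac12\big(D-N(1-N)-s\big)<0.$$
So the next contraction starts from this triangle. If it is weak, it is inside and produces a negative $D$. By (1), the one after it is not weak.

Two further weak contractions therefore require $D\ge0$ and $3D+s\ge N(1+N)$. In that case (4.3) gives $\Gamma\ge\frac13(1-2N)(3D+s)$, which proves (2). ∎

We record the effect of $n$ weak contractions, the first with gap $t$, followed by one that is not weak. Repeated use of the table shows that the width is multiplied by $w_n$, where
$$w_1=\frac{9-11t}{16},\quad w_2=\frac{25-3t}{64},\quad w_3=\frac{97-91t}{256},\quad w_4=\frac{297-115t}{1024}. \tag{4.4}$$
For $n=1$ and $n=2$, one of the resulting gaps is, respectively,
$$g_1=\frac{4(1-3t)}{9-11t},\qquad g_2=\frac{4(1+5t)}{25-3t}. \tag{4.5}$$

### 4.2. Chains of zero and positive flatness

**Lemma 4.2. (Zero flatness.)** *In a chain of length at least 8 with $\Gamma=0$ and initial width 1, there is $j\le8$ such that the width $W_j$ after $j$ contractions satisfies $2^jW_j^2<0.9998$.*

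*Proof.* Put $V=2^{j/2}W_j$. We find $j$ with $V\le181\sqrt2/256$, which suffices. Let $t$ be the first gap. If $t\ge\frac13$, then $j=1$ gives $V\le0.943$.

Let $t<\frac13$. By (4.3), either $D<0$ or $D=s=0$. There are two cases.

*Case 1: the second contraction is weak.* Then $D=s=0$, so the value at every trial point is $(x-\frac12)^2-\frac14$. Start from the vertices $0,N,1$ with 0 worst. Comparing distances to $\frac12$ shows that the next four steps are contractions, and that the remaining comparisons are strict for $0<N\le\frac14$:

| Discarded vertex | Type | New vertex |
|---|---|---|
| $0$ | inside | $(1+N)/4$ |
| $1$ | inside | $(9+5N)/16$ |
| $N$ | outside | $(39-5N)/64$ |
| $(1+N)/4$ | inside | $(107+47N)/256$ |

(The order of the two retained vertices in the last step is immaterial.) The final width is $\max\{49-67N,\,37+33N\}/256$. Including the first contraction, we obtain with $j=5$
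$$V=\frac{\sqrt2}{256}\max\{129+5t,\ 181-247t\}\le\frac{181\sqrt2}{256}. \tag{4.6}$$

*Case 2: the second contraction is not weak.* With $j=2$ we have $V=(9-11t)/8$. This is at most $79/80$ if $t\ge\frac1{10}$.

If $t<\frac1{10}$, then $\frac13<g_1\le\frac49$, and we take a third contraction. If its gap is $1-g_1$, then
$$V=\frac{\sqrt2}{32}(22-34t)<0.973.$$
If its gap is $g_1$, then
$$V=\frac{\sqrt2}{32}(23-21t),$$
which is below $0.998$ for $t\ge\frac1{50}$.

In the remaining case $t<\frac1{50}$, we have $V<1.017$, and the smaller new gap is
$$\frac{3-25t}{23-21t}\in[0.11,0.131].$$
Apply the estimates already obtained to the fourth contraction. Within five more contractions $V$ is multiplied by at most $0.974$. The product is below $0.991$. ∎

The next lemma is the counterpart of Proposition 3.15 of [4]. We need it for chains, so we give a separate proof.

**Lemma 4.3. (Positive flatness.)** *There is an absolute constant $n_0\ge8$ such that, in any chain of length at least $n_0$ with $\Gamma>0$, the first $j$ contractions multiply $\Gamma$ by at least $1.014$ for some $j\le n_0$.*

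*Proof.* If the first gap $t$ is at least $0.21$, one contraction suffices. So let $t<0.21$. By (4.2), the initial flatness is below $0.255$.

Let $n$ be the number of consecutive weak contractions at the start. If $n\le4$, then (4.4) gives $2^{n+1}w_n^3<0.88$, and we take $j=n+1$.

Let $n\ge5$. Write $N_i$ and $\Gamma_i$ for the values of $N$ and $\Gamma$ after the $i$th contraction. Iterating the decreasing map $N(\cdot)$ gives $N_3\in[0.12,0.205]$, and the map sends this interval into itself. Lemma 4.1(2) then yields
$$\Gamma_i\ge0.034\qquad(3\le i\le n-2).$$
A weak contraction with gap at most $0.205$ multiplies $\Gamma$ by less than $0.996$. Since $\Gamma\le2$ by (4.2), $n$ is bounded by an absolute constant.

Start now from the triangle after contraction $n-2$, and apply (4.4) and (4.5) with $t=N_{n-2}$. Three more contractions give a triangle with $\Gamma\ge0.074$ and with a gap $g\in[0.259,0.333]$. There are two possibilities for the next contraction.

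(i) Its gap is $g$. It produces $\Gamma\ge0.09$ and $N\le0.076$. By (4.2), the following contraction cannot have gap $N$. It therefore has $r\le0.52$ and produces $\Gamma\ge0.32$.

(ii) Its gap is $1-g$. It produces $\Gamma\ge0.18$ and two gaps of at least $0.428$. The following contraction has $r\le0.643$ and produces $\Gamma\ge0.33$.

In both cases the flatness exceeds $1.014\cdot0.255$. ∎

**Proof of Theorem 4.1.** Consider a late contraction followed by $n_0$ links of gain at most $\delta$. A *block of length $j$* consists of the first $j$ contractions together with the link after each. We claim that there are absolute constants $\Gamma_*>0$ and $\delta\in(0,1)$ such that:

- **(A)** If $\Gamma\le\Gamma_*$ at the start, some block of length $j\le8$ multiplies $W^2$ by at most $0.9999\cdot2^{-j}$.
- **(B)** If $\Gamma>\Gamma_*$ at the start, some block of length $j\le n_0$ multiplies $\Gamma$ by at least $1.01$.

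Indeed, suppose (A) were false with $\Gamma_*=\delta=1/\nu$ for every $\nu$. Passing to the limit would give a chain contradicting Lemma 4.2. Having fixed $\Gamma_*$, we obtain (B) from Lemma 4.3 in the same way, after decreasing $\delta$.

Cut the given string into such blocks until at most $n_0$ contractions remain. A block of type (B) can be followed only by blocks of type (B). Since $\Gamma\le5$ before a contraction, the number of these blocks is bounded by an absolute constant.

Thus all but boundedly many contractions lie in blocks of type (A). Each remaining contraction, with its link, changes $W$ by a bounded factor. The theorem follows with $\theta$ defined by $2^{-8(\theta-1)}=0.9999$. ∎

## 5. Nelder-Mead with Expansions in Dimension 2

**Theorem 5.1. (Convergence to the minimizer.)** *There are absolute constants $1<\chi_1<\chi_2$ with the following property. Apply the Nelder-Mead algorithm with reflection coefficient 1, contraction coefficient $\frac12$ and expansion coefficient $\chi\in(1,\chi_1]\cup[\chi_2,\infty)$ to any $f\in\mathcal F$, starting from any nondegenerate triangle. Then all three vertices converge to the minimizer of $f$.*

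**Theorem 5.2. (Frequency of expansions in a failing run.)** *Let $f\in\mathcal F$, let the reflection and contraction coefficients be 1 and $\frac12$, and let $\chi>1$ be arbitrary. Let $n_E(k)$ and $n_C(k)$ count the expansions and contractions among the first $k$ iterations. If the run fails, then*
$$\liminf_{k\to\infty}\frac{n_E(k)}{n_C(k)}\ge\frac1{C+\log_2\chi},$$
*where $C$ is an absolute constant.*

### 5.1. Large expansion coefficients

An expansion can multiply $W^2$ by about $\chi^2$. The acceptance test, however, ensures that $H$ grows by only one power of $\chi$.

**Lemma 5.1. (Growth of $H$.)** *There is an absolute constant $K_1\ge1$ such that, in every failing run,*
$$H_k\le C_f\,(K_1\chi)^{n_E(k)}\,2^{-\theta n_C(k)}.$$

*Proof.* At a late expansion, $f(\mathbf z(\chi))<\bar f$ and $u\le H$. By (3.1),
$$\chi^2|\mathbf b|^2\le\chi u+|\mathbf a|^2+o(W^2)\le C\chi H,\qquad f_2-f(\mathbf z(\chi))\le C\chi H.$$
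So the expansion multiplies $H$ by at most $C\chi$.

Next consider a late string with no expansions and $m$ contractions. We claim that it multiplies $H$ by at most $C2^{-\theta m}$. Apply Lemma 3.2(2), with $L=0$, to the reflections at either end. Apply Theorem 4.1 to the part from the first contraction to the last, and use $h=O(W^2)$ after the last contraction. This proves the claim.

Multiplying these estimates gives the lemma. ∎

**Proof of Theorem 5.1 for large $\chi$.** Choose $\chi_2>2$ with $\chi_2^{\theta-1}\ge K_1$. Suppose that a run with $\chi\ge\chi_2$ fails. Since
$$A_k=A_0\,\chi^{n_E(k)}2^{-n_C(k)},$$
Lemma 5.1 and (3.3) give
$$H_k\le C_fA_k^\theta\le C_fH_k^{3\theta/2}.$$
This is impossible, because $H_k>0$ and $H_k\to0$. ∎

**Proof of Theorem 5.2.** Substitute Lemma 5.1 into $A_k\le C_fH_k^{3/2}$, use $\theta>1$, and take logarithms. The result is
$$n_C(k)\le(3\log_2K_1+\log_2\chi)\,n_E(k)+C_f.$$
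The theorem follows because $n_C(k)\to\infty$. ∎

The same proof applies when expansions are suppressed, and then recovers the main theorem of [4].

### 5.2. Expansion coefficients close to 1

Write $\chi=1+\varepsilon$. A single expansion is now close to a reflection, but a link may contain arbitrarily many expansions. We control their combined effect with the potential
$$\Phi=Q+\tfrac34\varepsilon\max\{h,Q\}.$$

**Lemma 5.2. (Effect of a link.)** *Fix $L>0$, and let $\varepsilon$ be sufficiently small in terms of $L$. In a failing run, a late link of gain $\ell$ satisfies the following.*

1. *If $\ell\le L$, it multiplies $Q$ by at most $\exp(0.805\,\ell+C\varepsilon)$.*
2. *If $\ell>L$, it multiplies $Q/A$ by at most $e^{-L/6}$.*

*Proof.* Within a run $\varepsilon$ is fixed, so late errors $o(Q)$ can be absorbed into $O(\varepsilon^2Q)$. By Lemma 3.2(1), this includes the change of norm along any sequence of consecutive reflections. From (3.1),
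$$f(\mathbf z(\chi))-f_r=\varepsilon\big((2+\varepsilon)|\mathbf b|^2-u\big)+o(Q). \tag{5.1}$$
We also use the inequalities $u+P\le h\le2(u+P)$. Primes denote quantities after a step.

*Reflections.* If $f_r\ge f_1$, then $h'\le h$. Otherwise $h'=h-2P+o(Q)$, so again $h'\le h$ unless $P\le\varepsilon Q$. In that remaining case the expansion point was rejected, and (5.1) gives
$$h'\le2u+o(Q)\le(1+\tfrac\varepsilon2)(Q+3P)+o(Q)\le(1+O(\varepsilon))Q.$$
Thus a whole sequence of consecutive reflections raises $\max\{h,Q\}$ by at most $O(\varepsilon Q)$. It therefore raises $\Phi$ by at most $O(\varepsilon^2Q)$.

*Expansions.* Equations (2.1), (3.1) and (5.1) give, respectively,
$$Q'=Q+\tfrac\varepsilon2(Q+3P)+O(\varepsilon^2Q),$$
$$h'\le\chi h-2P+O(\varepsilon Q),\qquad h\ge\tfrac12Q+\tfrac52P-O(\varepsilon Q).$$
If $h'\ge Q'$, the terms in $P$ cancel in $\Phi'$, and
$$\Phi'\le\chi\Phi-\tfrac\varepsilon2Q+O(\varepsilon^2Q).$$
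If $h'<Q'$, then
$$\Phi'=\Phi+\tfrac\varepsilon2(Q+3P)-\tfrac34\varepsilon\max\{h-Q,0\}+O(\varepsilon^2Q).$$
Here $\max\{h-Q,0\}\ge\frac45(h-Q)\ge2P-\frac25Q-O(\varepsilon Q)$. Hence $\Phi'\le\Phi+\frac45\varepsilon Q+O(\varepsilon^2Q)$.

In both cases, an expansion together with the reflections that follow it satisfies
$$\Phi'\le\chi\Phi-\tfrac\varepsilon5Q+O(\varepsilon^2Q). \tag{5.2}$$
For small $\varepsilon$, it therefore does not increase $\Phi/A$.

At the start of the link $h=O(Q)$, so $\Phi=(1+O(\varepsilon))Q$. As long as the accumulated gain is at most $L$, Lemma 3.2(2) gives $Q\ge(1-C(L)\varepsilon)\Phi$. Then (5.2) improves to $\Phi'\le\chi^{0.805}\Phi$. Since $Q\le\Phi$, this proves (1).

For (2), apply the improved estimate until the gain lies in $(L-\varepsilon,L]$, and apply (5.2) afterwards. This multiplies $Q/A$ by at most
$$\exp\big(-0.195(L-\varepsilon)+C\varepsilon\big)\le e^{-L/6}.\qquad∎$$

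We next show that links of bounded gain cannot push the flatness much below $\frac12$. The reason is a property of reflections in the model.

**Lemma 5.3. (Infinite sequences of reflections.)** *Consider a doubly infinite sequence of model reflections with $W=1$, $\Gamma<\frac12$ and $h$ bounded. Suppose that each step reflects a vertex of largest value, satisfies $h\ge2P$, and does not reflect the vertex just created. Then $u<2|\mathbf b|^2$ at every step.*

*Proof.* Reflections preserve $\Gamma$ and the gaps $p\le q$.

*Case 1: $p>0$.* We show that this case cannot occur. Let $D\ge0$ now denote the difference between the two outer values. Let $t$ be the gap of the higher outer vertex; if $D=0$ and an outer vertex is reflected, use that vertex. Its value exceeds the middle value by
$$tD+pq\pm\Gamma.$$
Call the triangle *low* for the plus sign and *high* for the minus sign. A reflection is a half-turn, so low and high triangles alternate. If $\Gamma=0$, assign the labels alternately. In a low triangle the worst vertex is outer.

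Reflecting the middle vertex preserves $D$ and exchanges the gaps. Reflecting an outer vertex gives a new value equal to the old middle value plus $2t-D$. If $D>2t$, the pair $(D,t)$ becomes $(D-2t,1-t)$.

Call an outer reflection with $D<2t$ an *overshoot*. At an overshoot, the condition $h\ge2t$ forces $tD+pq\pm\Gamma\ge2t$. Since $tD+pq<2t$, the triangle is low and
$$\Gamma\ge t(1+t-D). \tag{5.3}$$
The new vertex is now the higher outer vertex, so the next step must reflect the middle one. The result is a low triangle with parameters $(2t-D,1-t)$.

Suppose an overshoot has $t=p$. If $p=q$ and $D=0$, then (5.3) gives $\Gamma\ge\frac34$. Otherwise the next low triangle also overshoots, so
$$\Gamma\ge q(1+q-2p+D).$$
This gives $\Gamma\ge q(2-3p)$. Dividing it by $q$ and adding (5.3) divided by $p$ gives $\Gamma\ge pq(3-2p)$. The first bound is at least $\frac23$ for $p\le\frac13$. The second is at least $\frac12$ for $\frac13\le p\le\frac12$. Hence no overshoot has $t=p$.

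It follows that $D$ never vanishes. A low triangle with $D=0$ would overshoot with $t=q$, giving $\Gamma\ge\frac34$. A high triangle with $D=0$ must reflect its middle vertex, which leads to such a low triangle.

After an overshoot with $t=q$, the next low triangle has $t=p$. Every step that is not an overshoot exchanges $t$ and $1-t$. So all later low triangles have $t=p$, and there are no further overshoots. Eventually, then, $D$ decreases by at least $2p$ every two steps. This is impossible.

*Case 2: $p=0$.* Two vertices have the same $x$-coordinate, and their values differ by $\Gamma$. Call the third vertex *lone*. Reflecting a member of the pair has $P=0$ and does not increase $h$. Reflecting the lone vertex requires $h\ge2$ and changes $h$ to $\max\{h-2,\Gamma\}$, a decrease of more than 1.

Suppose that $h>\Gamma$. Then the lone value lies strictly above or strictly below both other values. In the first case the lone vertex is reflected at once. In the second case the new triangle has its lone vertex strictly worst, so a lone vertex is reflected at the next step.

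If $h>\Gamma$ at some step, the same holds at all earlier steps. Then $h$ is unbounded in the past, contrary to assumption. So $h=\Gamma$ always, and a lone vertex is never reflected. Hence $u\le h<\frac12=2|\mathbf b|^2$. ∎

**Lemma 5.4. (A barrier for the flatness.)** *Fix $L>0$, and let $\varepsilon$ be sufficiently small in terms of $L$. In a failing run, a late link of gain at most $L$ satisfies the following.*

1. *If it starts with $\Gamma\le0.48$, its gain is at most the constant $\delta$ of Theorem 4.1.*
2. *If it starts with $\Gamma>0.48$, it ends with $\Gamma>0.47$.*

*Proof.* We claim that there is $M=M(L)$ such that, for small $\varepsilon$, every expansion in such a link that starts from $\Gamma\le0.49$ is among the first or last $M$ steps.

Otherwise choose counterexamples with $M\to\infty$ and $\varepsilon\to0$. By Lemma 3.2(2), $h/W^2$ is bounded throughout these links. Pass to the limit around the offending expansion, using a diagonal subsequence. Expansions become reflections, and we obtain a sequence as in Lemma 5.3. By (5.1), it has $u\ge2|\mathbf b|^2$ at the central step. This contradiction proves the claim.

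So at most $2M$ expansions of the link start from $\Gamma\le0.49$. By Lemma 3.2, any part of the link with at most $2M+1$ expansions multiplies $\Gamma$ by $1+O(M\varepsilon)+o(1)$.

If the link starts with $\Gamma\le0.48$, it therefore stays below $0.49$ and has at most $2M$ expansions. This proves (1). For (2), apply the same estimate from the last triangle of the link with $\Gamma>0.48$. ∎

**Proof of Theorem 5.1 for $\chi$ close to 1.** Suppose that the run fails. Call a link *large* if its gain exceeds $L$, where $L$ will be chosen at the end.

Consider a late string that begins and ends with a contraction and contains no large link. We claim that it multiplies $Q/A$ by at most an absolute constant $K_2>1$. This constant does not depend on $L$, provided $\varepsilon$ is small in terms of $L$.

First take the part of the string before the first link that starts with $\Gamma>0.48$. If there is no such link, take the whole string. By Lemma 5.4(1), Theorem 4.1 applies to this part. If it has $m$ contractions, it multiplies $W^2$ by at most $K2^{-m}$ and $A$ by at least $2^{-m}$. So it multiplies $Q/A$ by a bounded factor.

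Now suppose that a link starts with $\Gamma>0.48$. By Lemma 5.4(2), the next contraction starts with $\Gamma>0.47$. A model contraction with $\Gamma\ge0.47$ has $t>\frac13$ by (4.2), and hence
$$\frac{Q'}Q=1-\frac{3(1+t)^2}{16(1-t+t^2)}<\frac47,\qquad \Gamma'>\frac{27}{16}\,\Gamma .$$
These strict inequalities also hold for late contractions of the run, as we see by passing to the limit. Thus every subsequent link of the string starts with $\Gamma>0.48$. Every subsequent contraction starts with $0.47<\Gamma\le5$.

Since $\frac47\cdot2^{0.805}<0.9985$, Lemma 5.2(1) shows that each such contraction, together with the link after it, multiplies $Q/A^{0.805}$ by at most $0.999$. Suppose that $m$ such pairs multiply $Q$ by $R_Q$ and $A$ by $R_A$. Then
$$R_Q\le0.999^m\,R_A^{0.805}.$$
The flatness is bounded above and below at both ends. By Lemma 3.2(1), $\kappa$ changes by a factor $1+o(1)$ in each pair. Therefore
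$$R_Q\ge c\,\big((1-o(1))^mR_A\big)^{2/3}.$$
Since $0.805>\frac23$, these inequalities bound $R_A$ below by an absolute constant. Hence $R_Q/R_A\le R_A^{-0.195}$ is bounded above. The link between the two parts and the final contraction each multiply $Q/A$ by at most an absolute constant. This proves the claim.

Choose $L=6\log K_2$. Then choose $\chi_1\in(1,2)$ so that every smallness condition above holds for $\varepsilon\le\chi_1-1$. By Lemma 5.2(2), each large link multiplies $Q/A$ by at most $1/K_2$. Together with the claim, this shows that $Q/A$ is bounded on the triangles produced by late contractions.

For these triangles $h=O(W^2)$, so (3.3) gives
$$\frac QA\ge\frac1{C_fW}\longrightarrow\infty .$$
This contradiction completes the proof. ∎

### 5.3. Small contraction coefficients

Theorem 5.1 needs some restriction on $\gamma$, even for the simplest quadratic. The following example uses McKinnon's device [6] of repeating one contraction forever.

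**Proposition 5.1. (Failure on a quadratic.)** *Let the reflection coefficient be 1, and let $0<\gamma\le\frac1{20}$ and $\chi>1$. There is a nondegenerate triangle from which the algorithm, applied to $x^2+y^2$, converges to $(0,1)$.*

*Proof.* The polynomial $\lambda^2-\frac12(1+\gamma)\lambda+\gamma$ has a root $\alpha\in[\frac25,\frac12)$. Its other root is $\beta=\gamma/\alpha\le\frac18<\alpha^2$. The points
$$\mathbf p_k=\big((-\alpha)^k,\ 1+(-\beta)^k\big)$$
satisfy the inside contraction recurrence
$$\mathbf p_{k+3}=\tfrac12(1-\gamma)(\mathbf p_{k+2}+\mathbf p_{k+1})+\gamma\,\mathbf p_k .$$
Any three consecutive points are affinely independent, because $1,-\alpha,-\beta$ are distinct.

We have $f(\mathbf p_k)=1+\alpha^{2k}(1+o(1))$. So for large $k$ the order from best to worst is $\mathbf p_{k+2},\mathbf p_{k+1},\mathbf p_k$. The reflection point has value
$$1+(1+\alpha-\alpha^2)^2\alpha^{2k}(1+o(1))>f(\mathbf p_k).$$
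Starting from a sufficiently large $k$, the algorithm therefore takes inside contractions forever and generates the points $\mathbf p_k$. ∎

## 6. Conclusions and Open Questions

With the standard reflection and contraction coefficients, the Nelder-Mead algorithm minimizes every function in $\mathcal F$ whenever $\chi$ lies outside a fixed compact subinterval of $(1,\infty)$. The hypothesis on the Hessian cannot be dropped. McKinnon's $C^2$ examples never try an expansion, so they apply for every $\chi$.

The main open case is $\chi=2$, even for $x^2+y^2$. The obstacle in our proof is the constant $K$ in Theorem 4.1, which accounts for strings of weak contractions. For large $\chi$, each expansion adds enough area to pay for this constant. For $\chi$ near 1, the constant is incurred again only after a link of large gain. We have neither estimate at $\chi=2$.

It would also be useful to find explicit values of $\chi_1$ and $\chi_2$, and to determine which contraction coefficients between $\frac1{20}$ and $\frac12$ permit failure on a quadratic.
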